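# Knowing When to Stop: The Three Rates of Certification in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many joint pulls a large team needs to *certify* a joint action in a multi-agent multi-armed bandit (MAMAB), that is, to estimate within ε how far its average local reward is from optimal. In the limit of many local reward functions, only three rates occur on arbitrary coordination graphs: $O(\log(1/\varepsilon))$, $\Theta(1/\varepsilon)$ and $\Theta(1/\varepsilon^2)$. For graphs of bounded degree with at least 16 actions per agent, we locate the boundary exactly. The rate is $1/\varepsilon$ if and only if deleting a vanishing fraction of the local reward functions makes the induced width sub-logarithmic. On these graphs, any learner that reaches a good joint action after $T$ pulls can be stopped with a PAC guarantee after $O(T+1/\varepsilon)$ pulls. On all other graphs of bounded degree, every PAC algorithm needs $\Omega(1/\varepsilon^2)$ pulls, even when it is handed an asymptotically optimal joint action.

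## KEYWORDS

PAC bounds, multi-armed bandits, coordination graphs, value estimation, induced width

## 1 INTRODUCTION

Suppose that the operator of a large wind farm has found yaw angles that seem to work well. Measuring their performance is cheap, because the noise of the individual turbines averages out. But before the operator can stop experimenting, they must also know that none of the exponentially many other configurations is much better. Can this be established faster than learning the best configuration from scratch?

Such problems are modelled as *multi-agent multi-armed bandits (MAMABs)* [2], in which the team reward is a sum of $\rho$ local rewards. Bargiacchi et al. [1] initiated the study of PAC stopping in this model. Their algorithm, MARMax, stops once the recommended joint action has been evaluated accurately, which takes fewer samples as the team grows. They argue that the loose couplings which make *variable elimination (VE)* efficient also make learning efficient, and they ask for tighter bounds. As Section 2 shows, evaluating the recommendation is not enough: the team must also estimate the optimal value.

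In this paper, we determine the cost of this step in the limit $\rho\to\infty$. We prove two main results.

First, every sequence of coordination graphs has one of three rates: $O(\log(1/\varepsilon))$, $\Theta(1/\varepsilon)$ or $\Theta(1/\varepsilon^2)$ (Theorem 3.5). The main step is a simulation which turns any estimator that beats $1/\varepsilon^2$ by an unbounded factor into one that uses $O(1/\varepsilon)$ pulls.

Second, for bounded degree and at least 16 actions per agent, the rate is $1/\varepsilon$ exactly when deleting $o(\rho)$ local reward functions leaves induced width $o(\log\rho)$ (Theorem 4.4). This is also the condition for VE to run in time $\rho^{1+o(1)}$ after such a deletion. The parameter that governs the computation therefore also decides whether certifying is quadratically cheaper than learning. To our knowledge, the rate $1/\varepsilon$ was previously known only for populations without interactions [20, 22].

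## 2 BACKGROUND

**Definition 2.1.** A *coordination graph* $G$ has $N$ agents with $A\ge2$ actions each, and $\rho$ *scopes*. These are nonempty sets of at most $c$ agents that together cover all agents. A MAMAB on $G$ assigns to each *entry*, i.e., each scope $e$ and local joint action $\mathbf a^e$, a distribution on $[0,1]$ with unknown mean $\mu^e(\mathbf a^e)$. Pulling a joint action $\mathbf a$ reveals one sample from each of the $\rho$ selected entries. All samples are independent.

A scope has at most $K=A^c$ entries, and $N\le c\rho$. For any real table $y$, write
$$y(\mathbf a)=\frac1\rho\sum_e y^e(\mathbf a^e),\qquad V(y)=\max_{\mathbf a}y(\mathbf a).$$
The *gap* of $\mathbf a$ is $V(\mu)-\mu(\mathbf a)$. An algorithm is PAC$(\varepsilon,\delta)$ on $G$ if, on every MAMAB on $G$, with probability at least $1-\delta$ it stops and returns a joint action of gap at most $\varepsilon$. For $\tau>0$ we have
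$$|V(y)-V(\tilde y)|\le\frac1\rho\sum_e\|y^e-\tilde y^e\|_\infty,\qquad V\Big(\frac{1+\tau y}2\Big)=\frac{1+\tau V(y)}2.\tag{1}$$
To *drop* a scope is to treat its table as zero. This changes all values by at most $1/\rho$.

By Hoeffding's inequality, the average local reward $\bar r$ of one fresh pull of $\mathbf a$ satisfies
$$P(|\bar r-\mu(\mathbf a)|>\varepsilon)\le2\exp(-2\varepsilon^2\rho).\tag{2}$$
In a large team, estimating a gap is thus equivalent to estimating $V(\mu)$.

**Definition 2.2.** Let $n(G,\varepsilon)$ be the least number of pulls with which an adaptive, randomised algorithm estimates $V(\mu)$ within $\varepsilon$, with probability at least $3/4$, on every MAMAB on $G$. For a sequence $\mathcal G=(G_j)$ with $A,c$ fixed and $\rho\to\infty$, the *certification cost* is $n_{\mathcal G}(\varepsilon)=\limsup_j n(G_j,\varepsilon)$.

The notation $o(\cdot)$ and the phrase "with high probability" refer to $j\to\infty$ with $\varepsilon$ fixed.

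The analysis in [1] applies (2) to a joint action selected with the same samples. This gives a threshold of $\lceil\ln(2/\delta)/(2\rho\varepsilon^2)\rceil$ samples per entry, which equals 1 for large $\rho$. The resulting guarantee does not hold. Take independent agents whose first action pays $0.1$, and whose second pays $0$ or $0.9$ with equal probability. MARMax tries both actions once and stops, and the gap of its output tends to $0.175$.

Let $\Gamma$ be the graph that joins two agents when they share a scope. The cost of VE [7] is exponential in the *induced width*, which for the best elimination order is the treewidth of $\Gamma$. The *degree* of an agent is the number of scopes that contain it.

**Definition 2.3.** $\mathcal G$ is *narrow* if one can delete $o(\rho)$ scopes so that the induced width becomes $o(\log\rho)$. Otherwise it is *wide*.

## 3 THE THREE RATES

### 3.1 Uniform Sampling

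Draw $\lceil K(2m+8\ln(K/\varepsilon))\rceil$ joint actions uniformly at random. By the Chernoff bound, a given entry is selected fewer than $m$ times with probability at most $\varepsilon/K$. Hence some fixed list of this length selects every entry at least $m$ times, except in at most $\varepsilon\rho$ scopes. We call this list an *$m$-design*, and we drop the exceptional scopes.

For $m=\lceil\ln(2K)/(2\varepsilon^2)\rceil$, the empirical means satisfy $\mathbb E\|\hat\mu^e-\mu^e\|_\infty\le\varepsilon$. These errors are independent and bounded, so with high probability all joint actions are estimated within $3\varepsilon$.

If $N=o(\rho)$, then $m=1$ suffices. Indeed, a union bound over joint actions gives error at most $2\varepsilon$, except with probability $2A^N\exp(-2\varepsilon^2\rho)=o(1)$. This gives the following standard bounds.

**Lemma 3.1.** *With high probability, $O(K\ln K/\varepsilon^2)$ pulls suffice to estimate $V(\mu)$ within $\varepsilon$ and to find a joint action of gap at most $\varepsilon$. If $N/\rho\to0$, then $O(K\ln(K/\varepsilon))$ pulls suffice.*

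### 3.2 Sparse Graphs

Now suppose that $N\ge\alpha\rho$ along a subsequence, for some $\alpha>0$. Take a maximal matching between agents and scopes that contain them. Every agent lies in a matched scope, so there are at least $N/c$ matched pairs. For a matched pair $(i,e)$, let $e$ pay a Bernoulli reward with mean $(1+y_i)/2$ if $i$ takes its first action, and with mean $1/2$ otherwise. The other scopes pay zero. Then
$$V(\mu)=\frac1{2\rho}\sum_{i\text{ matched}}\big(1+\max(y_i,0)\big).$$

We use a consequence of Bernstein's theorem on approximating $|y|$, as given by Cai and Low [5, Lemma 1]. There is an absolute $\kappa>0$ such that, for every $L\ge1$, two distributions on $[-1,1]$ have the same first $L$ moments while their means of $|y|$ differ by at least $\kappa/L$.

Take $L=n$, and draw the $y_i$ independently from one of these two distributions. The observations of $n$ adaptive pulls can be generated from $n$ coin flips per matched agent. The law of these flips is a polynomial of degree at most $n$ in $y_i$, so it is the same under both priors. However, $V(\mu)$ concentrates around two values that differ by at least $\alpha\kappa/(4cn)$. We obtain:

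**Lemma 3.2.** *If $N/\rho\not\to0$, then $n_{\mathcal G}(\varepsilon)=\Omega(1/\varepsilon)$.*

For comparison, take $y_i=\pm1/(4\sqrt n)$ with independent fair signs. Any learner then misjudges a constant fraction of the signs with high probability. So *finding* a joint action of gap $\varepsilon$ takes $\Omega(1/\varepsilon^2)$ pulls on all of these sequences.

### 3.3 Smoothing the Local Rewards

An empirical mean of $m$ samples perturbs an entry by about $1/\sqrt m$. We now construct a perturbation of size about $1/m$ whose law can be estimated without bias from $m$ samples. The construction uses the classical Jackson kernel.

Let $k=\lceil7/\varepsilon\rceil$, $r=1+\lceil\frac12\ln(5K)\rceil$ and $m=r(k-1)$. Let $T$ be a random angle in $[-\pi,\pi]$ with density proportional to $J(t)^{2r}$, where
$$J(t)=\frac{\sin(kt/2)}{k\sin(t/2)}.$$
For $p=(1+\cos\varphi)/2$ with $\varphi\in[0,\pi]$, let $\Pi_p$ be the law of $Y=(1+\cos(\varphi+T))/2$.

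We have $|J(t)|\le\min(1,\pi/(k|t|))$, and $J(t)\ge2/\pi$ for $|t|\le\pi/k$. Thus $X=k|T|/\pi$ satisfies
$$\mathbb EX^{2r-2}\le(\pi/2)^{2r}\int_0^\infty x^{2r-2}\min(1,x^{-2r})\,dx\le5(\pi/2)^{2r-2}.$$
The expected maximum of $K$ copies of $X$ is therefore at most $\frac\pi2(5K)^{1/(2r-2)}\le4.3$. Since $|Y-p|\le\pi X/(2k)$, the expected maximum of $K$ such deviations is at most $7/k\le\varepsilon$.

The density of $T$ has the form $\frac1{2\pi}(1+2\sum_{l=1}^mJ_l\cos lt)$ with $|J_l|\le1$. By symmetry, $\Pi_p$ is the image under $\psi\mapsto(1+\cos\psi)/2$ of the measure
$$\frac1{2\pi}\Big(1+2\sum_{l=1}^mJ_l\cos(l\varphi)\cos(l\psi)\Big)d\psi\quad\text{on }[-\pi,\pi].\tag{3}$$
Moreover,
$$\cos l\varphi=\operatorname{Re}\Big[(\sqrt p+\mathrm i\sqrt{1-p})^{m+l}(\sqrt p-\mathrm i\sqrt{1-p})^{m-l}\Big]=\sum_{h=0}^mw_{l,h}\binom mhp^h(1-p)^{m-h},$$
where expanding the product shows that $|w_{l,h}|\le4^m$. Replace $\cos l\varphi$ by $w_{l,h}$ in (3), and call the image measure $W_h$. Its total variation norm is at most $1+2m4^m\le12^m$. This proves:

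**Lemma 3.3.** *For $\varepsilon\in(0,1)$ there are $m=O(\ln K/\varepsilon)$, distributions $\Pi_p$ on $[0,1]$, and signed measures $W_0,\dots,W_m$ on $[0,1]$ of mass 1 and total variation norm at most $B=12^m$, such that:*

*(a) if $h\sim\mathrm{Bin}(m,p)$, then $\mathbb EW_h=\Pi_p$;*

*(b) if $Y_i\sim\Pi_{p_i}$ for $i\le K$, then $\mathbb E\max_i|Y_i-p_i|\le\varepsilon$.*

To obtain the *count* $h$ of an entry, we replace each of its first $m$ rewards by a coin flip with that bias, and count the successes. Under an $m$-design, these counts are independent binomials.

### 3.4 Excluding Intermediate Rates

Suppose that
$$\liminf_{\varepsilon'\to0}\,(\varepsilon')^2\,n_{\mathcal G}(\varepsilon')=0.\tag{4}$$
We show that $O(K\ln K/\varepsilon)$ pulls then suffice. The idea is to run a very accurate estimator on a synthetic MAMAB whose means are a shrunken, smoothed copy of the real ones. This estimator may request many samples, but we can generate all of them from $m$ real samples per entry.

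Fix $\varepsilon$ and $\delta$, and take $m,B$ from Lemma 3.3. By taking a median of repetitions, for all large $j$ we have an estimator $\mathcal E$ with accuracy $\varepsilon'$, failure probability $\delta/2$, and budget $n=O(\ln(2/\delta))\max(1,n_{\mathcal G}(\varepsilon'))$. Put
$$\tau=2\varepsilon'/\varepsilon,\qquad u=\tau\sqrt n.$$
By (4), we can choose $\varepsilon'$ to make $u\le1/4$ as small as we wish, independently of $j$.

We encode coin flips as signs. Relative to the uniform law on $\{\pm1\}^n$, a sequence of $n$ independent signs with mean $\tau y$ has density $\Lambda_y(\xi)=\prod_t(1+\tau y\xi_t)$. Define
$$q_h(\xi)=(1-u^2)\int\Lambda_y(\xi)\,W_h(dy)+\frac{u^2}2\Big(\Lambda_{1/(2u)}(\xi)+\Lambda_{-1/(2u)}(\xi)\Big).\tag{5}$$
The function $q_h$ has mean 1. Its first term can be negative, and the second term is there to compensate.

To see that $q_h\ge0$, put $z=n^{-1/2}\sum_t\xi_t$. Whenever $|\tau y|\le1/2$, we have $|\ln\Lambda_y-uyz|\le u^2y^2$. There are two cases.

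- If $|z|\le u^{-1/2}$, the integral in (5) is at least $1-B(\exp(\sqrt u+u^2)-1)$. This is nonnegative for small $u$.
- If $|z|>u^{-1/2}$, the first term is at least $-B\exp(|z|/4+1)$, and the second is at least $\frac{u^2}2\exp(|z|/2-1/4)$. Their sum is nonnegative once $u^2\exp(u^{-1/2}/4-5/4)\ge2B$, which holds for small $u$.

Each $q_h$ is thus a probability density, and Algorithm 1 is well defined.

> **Algorithm 1** Estimation by simulation
>
> **Input:** the estimator $\mathcal E$ and the parameters $m,n,\tau$.
>
> 1. Pull an $m$-design and compute the count $h$ of each entry.
> 2. For each entry, draw $n$ signs from $q_h$. In dropped scopes, use fair signs.
> 3. Run $\mathcal E$. When it selects an entry, return $(1+\xi)/2$ for the next unused sign $\xi$ of that entry.
> 4. If $\mathcal E$ outputs $v$, **return** $(2v-1)/\tau$.

By Lemma 3.3(a), the signs of a retained entry with mean $p$ have *exactly* the following law. First, a value $Y$ is drawn from $\Pi_p$ with probability $1-u^2$, and uniformly from $\{\pm1/(2u)\}$ otherwise. Then $n$ independent signs with mean $\tau Y$ are drawn. Different entries are independent, and $Y=0$ in dropped scopes.

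So $\mathcal E$ faces a genuine MAMAB with means $(1+\tau Y)/2$. By (1), the output is within $\varepsilon$ of $V(Y)$ with probability at least $1-\delta/2$. For a retained scope and small $u$,
$$\mathbb E\|Y^e-\mu^e\|_\infty\le\varepsilon+Ku^2\big(1+1/(2u)\big)\le2\varepsilon.$$
These errors are independent and bounded uniformly in $j$. Including the dropped scopes, (1) gives $|V(Y)-V(\mu)|\le4\varepsilon$ with high probability. Rescaling $\varepsilon$, we have proved:

**Theorem 3.4.** *If (4) holds, then for all $\varepsilon,\delta\in(0,1)$ and all large $j$, $O(K\ln K/\varepsilon)$ non-adaptive pulls suffice to estimate $V(\mu)$ within $\varepsilon$ with probability at least $1-\delta$. The implied constant depends on neither $\mathcal G$ nor $\delta$.*

If (4) fails, then $n_{\mathcal G}(\varepsilon)=\Omega(1/\varepsilon^2)$. With Lemmas 3.1 and 3.2, this yields the first main result.

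**Theorem 3.5.** *Fix $A\ge2$ and $c\ge1$. For every sequence $\mathcal G$ of coordination graphs with $\rho\to\infty$, exactly one of the following holds as $\varepsilon\to0$:*
$$\text{(I) } n_{\mathcal G}(\varepsilon)=O(\log(1/\varepsilon)),\qquad\text{(II) } n_{\mathcal G}(\varepsilon)=\Theta(1/\varepsilon),\qquad\text{(III) } n_{\mathcal G}(\varepsilon)=\Theta(1/\varepsilon^2).$$
*Case (I) holds if and only if $N/\rho\to0$.*

In cases (I) and (II), we obtain a stopping rule for any learner that recommends a joint action $\mathbf a_t$ after $t$ pulls. First compute an estimate $\hat V$ with accuracy $\varepsilon/8$ and failure probability $\delta/2$. Let $T_0$ be the first budget in Lemma 3.1. For $t=0,\dots,T_0$, pull $\mathbf a_t$ once, and return it if $\bar r\ge\hat V-3\varepsilon/4$. If no test succeeds, use Lemma 3.1.

By (2), with high probability all test pulls are accurate to $\varepsilon/8$. When they and $\hat V$ are accurate, every accepted action has gap at most $\varepsilon$, and every action of gap at most $\varepsilon/2$ is accepted.

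**Corollary 3.6.** *In cases (I) and (II), this procedure is PAC$(\varepsilon,\delta)$ for all large $j$. With probability at least $1-\delta$, it stops within $3T+O(K\ln K/\varepsilon)$ pulls, where $T$ is the first time at which the learner's recommendation has gap at most $\varepsilon/2$.*

## 4 INDUCED WIDTH

In this section we determine which graphs of bounded degree fall under case (II).

### 4.1 Narrow Graphs

Suppose that, after dropping at most $\varepsilon\rho$ scopes, the rest can be split into *pieces* of at most $s$ scopes. We allow a set $\mathcal H$ of *hubs* to occur in several pieces, while every other agent occurs in at most one. Pull an $m$-design, with $m$ from Lemma 3.3, and drop its exceptional scopes too.

For a piece $P$ and hub actions $\mathbf a_{\mathcal H}$, let $V_P(y;\mathbf a_{\mathcal H})$ be the maximum of $\sum_{e\in P}y^e(\mathbf a^e)$ over the actions of the other agents. Define
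$$\hat V_P(\mathbf a_{\mathcal H})=\int V_P(y;\mathbf a_{\mathcal H})\prod_{\text{entries }i\text{ of }P}W_{h_i}(dy_i),\qquad\hat V=\max_{\mathbf a_{\mathcal H}}\frac1\rho\sum_P\hat V_P(\mathbf a_{\mathcal H}).$$
For fixed $\mathbf a_{\mathcal H}$, the $\hat V_P$ are independent. By Lemma 3.3, each has bias at most $\varepsilon|P|$ and magnitude at most $|P|B^{Ks}$. Hoeffding's inequality and a union bound give
$$P\big(|\hat V-V(\mu)|>4\varepsilon\big)\le2A^{|\mathcal H|}\exp\Big(-\frac{\varepsilon^2\rho}{2sB^{2Ks}}\Big).\tag{6}$$

A graph of treewidth $w$ breaks into components of at most $t$ agents after the removal of at most $(w+1)N/t$ agents. To see this, root a tree decomposition and take a lowest node whose subtree contains more than $t$ remaining agents. Remove its bag, set aside the other agents of that subtree, and repeat.

If $\mathcal G$ is narrow with degrees at most $\Delta$, make the deletion of Definition 2.3 and apply this with $t=\lceil2c\Delta(w+1)/\varepsilon\rceil$. Drop the at most $\varepsilon\rho/2$ scopes that contain a removed agent. Then $\mathcal H=\emptyset$ and $s=\Delta t=o(\log\rho)$, so the bound (6) tends to zero.

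Hubs let us dispense with the degree bound when $\Gamma$ has bounded treewidth or is planar. In the planar case, removing $O(N/\sqrt t)$ agents leaves components of at most $t$ agents [14]. In both cases, for any $\Delta$, dropping $\varepsilon\rho/2$ scopes separates the agents of degree at most $\Delta$ into groups that each meet at most $s(\Delta)$ scopes, where $s(\Delta)$ is independent of $j$.

Choose $1=\Delta_1<\Delta_2<\cdots$ such that
$$\frac{c\ln A}{\Delta_{i+1}}\le\frac{\varepsilon^2}{4s(\Delta_i)B^{2Ks(\Delta_i)}}.$$
The degrees sum to at most $c\rho$. So for some $i\le\lceil2c/\varepsilon\rceil$, at most $\varepsilon\rho/2$ scopes contain an agent with degree in $(\Delta_i,\Delta_{i+1}]$, and we drop those. We separate the agents of degree at most $\Delta_i$ as above, and make those of degree above $\Delta_{i+1}$ hubs. A scope that contains only hubs is its own piece. As $|\mathcal H|\le c\rho/\Delta_{i+1}$, the bound (6) again tends to zero.

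**Theorem 4.1.** *For every $A\ge2$, we have $n_{\mathcal G}(\varepsilon)=O(K\ln K/\varepsilon)$ if $\mathcal G$ is narrow and has bounded degree. The same holds without a degree bound if the graphs $\Gamma$ are planar or have bounded induced width.*

### 4.2 Routing Parity Checks Through Wide Graphs

Let $\mathcal G$ be wide, with degrees at most $\Delta$. Then $\Gamma$ has maximum degree at most $d=c\Delta$. We embed in $\Gamma$ a system of parity checks that has no short dependencies. The graph may expand only weakly, and only on sets of logarithmic size. Even so, each agent will carry just four bits.

Fix an absolute integer $\lambda$ so large that $D=20\lambda$ and $\beta=\lambda/6400$ satisfy
$$\beta\ge2,\qquad6D\exp\big(-\beta^2/(2D)\big)\le1/2.\tag{7}$$
Then fix $\zeta\in(0,1/10]$ so small that
$$\sum_{t\ge2}(8\lambda)^t(15\lambda\zeta)^{t/5}\le1/200.\tag{8}$$

**An expanding core.** By wideness, there are $\eta>0$ and a subsequence on which no deletion of at most $\eta\rho$ scopes leaves only components of at most $s=\eta\ln\rho$ agents. We work with large members of this subsequence.

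Put $\eta'=\eta/(2d)$. Repeatedly remove from $\Gamma$ a nonempty set $S$, with $|S|\le s$, that has fewer than $\eta'|S|$ edges to the other remaining agents. Let $U$ be what is left at the end.

At most $\eta'N$ edges have been cut. Deleting the scopes that contain a cut edge or meet $U$ leaves components of at most $s$ agents. Hence $\Delta(\eta'N+|U|)>\eta\rho\ge\eta N/c$, and so $|U|>\eta'N$. In $\Gamma[U]$, every set $S$ with $|S|\le s$ has at least $\eta'|S|$ boundary edges. In particular, every component has more than $s$ agents.

**Clusters.** Put $\Phi=\eta'/(2d(d+1))$. Choose $r$ with $(1-\Phi^2/2)^r\le\zeta/2$, and set $R=10\lambda(2r+1)^2$ and $R'=(d+1)R$. None of these depends on $j$.

We partition $U$ into connected *clusters* with between $R$ and $R'$ agents. In a rooted spanning tree of each component, repeatedly cut off a lowest subtree with at least $R$ agents, and merge the remainder into an adjacent cluster. Since $\rho/\Delta\le N\le c\rho$, the number of clusters is $M=\Theta(\rho)$.

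Give each agent $v$ in a cluster $C$ the mass $\pi(v)=1/|C|$. Let $Q$ be the random walk that moves from $v$ to each neighbour in $U$ with probability $1/(2dR'\pi(v))$, and otherwise stays. This walk is lazy and reversible with respect to $\pi$. A set $S$ of mass at most $s'=s/R'$ has at most $s$ agents, so its outgoing flow is at least $\eta'|S|/(2dR')\ge\Phi\pi(S)$.

**Walks escape small sets.** Norms and inner products are taken with respect to $\pi$. The Dirichlet form of Cheeger's inequality gives $\langle g,(I-Q)g\rangle\ge\frac{\Phi^2}2\|g\|_2^2$ for all $g\ge0$ whose support has mass at most $s'$.

For $f\ge0$ with $\|f\|_1=t$, apply this to $g=(f-t/s')_+$. Truncation does not increase the Dirichlet form, and $g^2\ge f^2-2tf/s'$. By laziness,
$$\|Qf\|_2^2\le\langle f,Qf\rangle\le\|f\|_2^2-\frac{\Phi^2}2\Big(\|f\|_2^2-\frac{2t^2}{s'}\Big).$$
Put $\ell=\zeta s'/4=\Theta(\log\rho)$. Iterating, we find for every union $S$ of $t\le\ell$ clusters that
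$$\langle1_S,Q^{2r}1_S\rangle=\|Q^r1_S\|_2^2\le(1-\Phi^2/2)^rt+2t^2/s'\le\zeta t.\tag{9}$$

**Random wires.** Sample a Poisson process of walks $(v_0,\dots,v_{2r})$ with intensity $\lambda\pi(v_0)\prod_iQ(v_i,v_{i+1})$. Regard each walk as an edge between the clusters of its endpoints. In expectation there are $\lambda M$ edges, and each cluster has degree $2\lambda$. By (9), the number of edges within $t\le\ell$ given clusters is Poisson with mean at most $\lambda\zeta t$.

We delete four kinds of edges in turn. The estimates use the Mecke formula: conditioning on the presence of given walks leaves the law of the other walks unchanged.

1. *Loops.* By (9), their expected number is at most $\lambda M/10$.
2. *Walks that share an agent with another walk.* An agent is visited by at most $\lambda(2r+1)/R$ walks in expectation. By the choice of $R$, the expected loss is at most $\lambda M/10$.
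3. *Edges at clusters of degree above $D$.* By Markov's inequality at both ends, the expected loss is at most $\lambda M/5$.
4. *Edges at clusters that lie in a dense set.* A set of $t$ clusters, $2\le t\le\ell$, is *dense* if in the original sample it is connected and spans at least $6t/5$ edges.

A dense set contains a spanning tree and at least $t/5$ further edges. There are at most $4^t$ rooted plane trees on $t$ vertices. So the expected number of $t$-vertex trees through a given cluster is at most $(8\lambda)^t$. Given such a tree, the further edges exist with probability at most $(15\lambda\zeta)^{t/5}$, by the Poisson tail bound. By (8), the expected loss in step 4 is at most $DM/200=\lambda M/10$.

Some outcome therefore retains at least $\lambda M/2$ walks, which we call *wires*. Any $1\le t\le\ell$ clusters span fewer than $6t/5$ wires, since otherwise one of their components would be dense.

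**Variables and checks.** The degrees are at most $20\lambda$ and sum to at least $\lambda M$. So at least $M/40$ clusters have degree at least $\lambda/2$. Two clusters share at most two wires, so each of these has at least $\lambda/4$ distinct neighbours.

Independently declare each cluster a *variable* with probability $40/\lambda$. Any other cluster with at least three wires to variables becomes a *check* and keeps three of them. All remaining wires are discarded. By Chebyshev's inequality, each of the $M/40$ clusters above becomes a check with probability at least $1/2$. So the expected number of checks is at least $M/80$, while $\beta$ times the expected number of variables is $M/160$. Fixing a good outcome, we obtain:

**Lemma 4.2.** *Let $\mathcal G$ be wide with bounded degree. Along a subsequence, $\Gamma$ contains $M=\Theta(\rho)$ disjoint connected clusters, some of which are variables or checks, and pairwise vertex-disjoint wires, which may cross clusters, such that:*

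*(a) each check has three wires to variables, and each variable has at most $D$ wires;*

*(b) $\#\text{checks}-\beta\cdot\#\text{variables}\ge M/160$;*

*(c) any $1\le t\le\ell$ clusters span fewer than $6t/5$ wires, where $\ell=\Theta(\log\rho)$.*

### 4.3 Hiding a Better Joint Action

We now build two priors with different optimal values that the learner cannot distinguish. We use the standard fact that, in a graph of maximum degree $D'$, each vertex lies in at most $(3D')^t$ connected sets of size $t$.

Let $x$ assign a sign to each variable. For a check $k$, let $\chi_k(x)$ be the product of its three inputs. Call $k$ *active* if at least two of its inputs are negative. Put $z_k(x)=\chi_k(x)$ if $k$ is active, and $z_k(x)=0$ otherwise. For hidden signs $b_k$, define
$$Z_b(x)=\sum_kb_kz_k(x)-\beta\cdot\#\{\text{negative variables}\}.$$
Under the *null* prior, the $b_k$ are independent fair signs. Under the *planted* prior, $b_k=\chi_k(x^*)$ for a uniformly random $x^*$.

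**The MAMAB.** Let $A\ge16$, and read an action as four signs, with surplus actions as duplicates. Each agent of a variable cluster stores a copy of that variable. Each agent of a check stores copies of its three inputs. An agent on a wire also stores the variable carried by that wire.

All copies of a variable are connected by equality constraints, each within one agent or between adjacent agents. Assign each constraint to a scope that contains its agents. Let $I_e\in\{0,1\}$ indicate that all constraints assigned to $e$ hold.

Choose one representative agent in each variable and each check, and assign it to a scope that contains it. For $0<\theta\le1/(4D)$, scope $e$ pays
$$\frac{I_e}2+\frac1{2c}\sum_{\text{representatives }i\text{ assigned to }e}X_i\ \in[0,1].$$
For a variable, $X_i=(1-\theta\beta)/2$ if the representative's copy is negative, and $X_i=1/2$ otherwise. For a check $k$ at pull $t$, $X_i=(1+z_k\xi_{k,t})/2$. Here $z_k$ is computed from the representative's copies, and the $\xi_{k,t}$ are independent signs with mean $\theta b_k$.

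Any joint action can be repaired by setting all copies of each variable to the value at its representative. Each scope with $I_e=0$ then gains $1/2$. Such a scope involves at most $4c$ variables, and hence affects at most $4cD$ checks. These lose at most $4cD\cdot\theta/(2c)\le1/2$ in total. Some optimal joint action therefore satisfies all constraints.

Let $\mathbf a_0$ be the all-positive joint action. Its mean does not depend on $b$, and
$$V(\mu)=\mu(\mathbf a_0)+\frac\theta{4c\rho}\max_xZ_b(x).\tag{10}$$

**The planted value.** Each check is active at $x^*$ with probability $1/2$, and then contributes $+1$. By Lemma 4.2(b), $\mathbb EZ_b(x^*)\ge M/320$. Changing one coordinate of $x^*$ changes this score by at most $D+\beta$. By McDiarmid's inequality, it exceeds $M/400$ with high probability.

Set $\theta=6400c\varepsilon\rho/M=\Theta(\varepsilon)$, which is admissible for small $\varepsilon$. By (10), the gap of $\mathbf a_0$ is then at least $4\varepsilon$ with high probability.

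**The null value.** Call two variables adjacent if they feed a common check. This graph has degree at most $2D$. The score $Z_b(x)$ is a sum over the components $S$ of the set of negative variables, and the term for $S$ is the score when exactly $S$ is negative. Let $t=|S|$.

- If $t\le\ell/3$, then $S$ activates fewer than $2t$ checks. Otherwise $S$ and $2t$ of these checks would span at least $4t$ wires on $3t$ clusters, contrary to Lemma 4.2(c). As $\beta\ge2$, the term is not positive.
- If $t>\ell/3$, the term is a sum of at most $Dt$ independent fair signs, minus $\beta t$. It is positive with probability at most $\exp(-\beta^2t/(2D))$.

There are at most $M(6D)^t$ connected sets of size $t$. By (7),
$$\mathbb E\max_xZ_b(x)\le MD\sum_{t>\ell/3}t2^{-t}=o(M).$$
Under the null prior, $\mathbf a_0$ thus has gap $o(1)$ with high probability.

**Indistinguishability.** The observations of $n$ adaptive pulls are determined by the signs $\xi_{k,t}$, $t\le n$, and the learner's own randomness.

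Let $P_\pm$ be the law of $n$ independent signs with mean $\pm\theta$. Put $\bar P=(P_++P_-)/2$ and write $dP_\pm/d\bar P=1\pm g$. Under $\bar P$, we have $\mathbb Eg=0$ and $|g|\le1$. Pinsker's inequality gives
$$\gamma:=\mathbb Eg^2\le\mathbb E|g|=\mathrm{TV}(P_+,P_-)\le\theta\sqrt{2n}.$$

Under the null prior, the samples of different checks are independent with law $\bar P$. Write $g_k$ for $g$ evaluated on the samples of check $k$. The planted law has relative density
$$\mathbb E_{x^*}\prod_k\big(1+\chi_k(x^*)g_k\big)=\sum_{F\text{ even}}\ \prod_{k\in F}g_k,$$
where a set $F$ of checks is *even* if every variable has an even number of wires to $F$. The products are orthogonal. The chi-square divergence of the two laws therefore satisfies $1+\chi^2=\sum_{F\text{ even}}\gamma^{|F|}$.

Call two checks adjacent if they share a variable. This graph has degree at most $3D$, and the components of an even set are even. An even set of $t\ge1$ checks touches at most $3t/2$ variables, so it yields $3t$ wires on at most $5t/2$ clusters. Lemma 4.2(c) forces $t>2\ell/5$. Consequently,
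$$1+\chi^2\le\prod_{\substack{F\ne\emptyset\text{ even}\\\text{and connected}}}\big(1+\gamma^{|F|}\big)\le\exp\Big(M\sum_{t>2\ell/5}(9D\gamma)^t\Big).$$
Since $M=O(\rho)$ and $\ell=\Omega(\log\rho)$, the exponent is $o(1)$ when $\gamma$ is below a positive constant that depends only on $\mathcal G$. As $\theta=O(\varepsilon)$, there is $c_1>0$ such that $\lfloor c_1/\varepsilon^2\rfloor+1$ pulls leave the two priors at total variation distance $o(1)$, for all small $\varepsilon$.

An estimator with accuracy $\varepsilon$ would distinguish the priors, so it needs more pulls than this.

For a PAC algorithm, consider the following event: it stops within $c_1/\varepsilon^2$ pulls, and one more pull of its output gives $\bar r<\mu(\mathbf a_0)+2\varepsilon$. By (2), this has probability at most $\delta+o(1)$ under the planted prior, and hence also under the null prior. But under the null prior, every output has mean at most $\mu(\mathbf a_0)+o(1)$ with high probability. So the probability of stopping this early is itself at most $\delta+o(1)$. Averaging over $b$ gives a fixed instance, and we obtain:

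**Theorem 4.3.** *Let $\mathcal G$ be wide with bounded degree, and let $A\ge16$. There is $c_1>0$ such that, for all small $\varepsilon$, $n_{\mathcal G}(\varepsilon)\ge c_1/\varepsilon^2$. Moreover, along a subsequence there is a joint action $\mathbf a_0$, known in advance, with the following property. For every PAC$(\varepsilon,\delta)$ algorithm there is a MAMAB on which $\mathbf a_0$ has gap $o(1)$, yet the algorithm stops within $c_1/\varepsilon^2$ pulls with probability at most $\delta+o(1)$.*

Bounded degree implies $N\ge\rho/\Delta$, so Lemma 3.2 applies. Together with Lemma 3.1 and Theorems 4.1 and 4.3, this gives the second main result.

**Theorem 4.4.** *Let $\mathcal G$ have bounded degree, and let $A\ge16$. Then $n_{\mathcal G}(\varepsilon)=\Theta(1/\varepsilon)$ if $\mathcal G$ is narrow, and $n_{\mathcal G}(\varepsilon)=\Theta(1/\varepsilon^2)$ otherwise.*

### 4.4 Discussion

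Chains and grids of any fixed dimension are narrow. So are wind farms with a minimum turbine spacing and wakes of bounded range, as one sees by cutting along a randomly shifted coarse grid. Disjoint cubic expanders with $s$ agents each exhibit the threshold. For $A\ge16$, their rate is $1/\varepsilon$ when $s=o(\log\rho)$, and $1/\varepsilon^2$ when $s=\Omega(\log\rho)$.

Our results concern very large teams. For pieces of bounded size, (6) becomes useful once $\log\rho$ is of order $1/\varepsilon$. This is unavoidable, by a known argument [5, 22]. In Section 3.2, take $L=\lceil2\ln\rho\rceil\le n$ and scale the priors by $\theta=\sqrt{L/(8n)}$. The two laws of one agent's flips are then within total variation distance $(\sum_{l>L}\binom nl\theta^{2l})^{1/2}=o(1/\rho)$, while the optimal values differ by $\Omega(1/\sqrt{n\log\rho})$. On a finite sparse graph, the saving over $1/\varepsilon^2$ is thus at most a factor $O(\log\rho)$.

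## 5 RELATED WORK

Most work on MAMABs concerns regret, through upper confidence bounds [2] or Thompson sampling [9, 21]. Our question comes from the stopping rule of Bargiacchi et al. [1]. In single-agent bandits, Katz-Samuels and Jamieson [10] separate the time needed to find a good arm from the time needed to verify it.

Estimating the optimal value can be easier than learning in contextual bandits [12] and in linear bandits on the ball [16]. Meisami [17] shows that the saving on the hypercube, which corresponds to independent agents, is logarithmic. Gupta et al. [8] debias the estimated value of a chosen policy in weakly coupled problems, whereas we estimate the unknown optimum.

Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski et al. [13] and Cai and Low [5]. Tian et al. [20] and Vinayak et al. [22] learn the distribution of biases in a large population of coins to accuracy $\Theta(1/m)$ from $m$ flips each. This is the closest earlier result, and it gives case (II) for independent agents. Sections 3.2, 3.3 and 4.1 adapt these methods. Theorem 3.4 needs no decomposition into independent parts. Its simulation is related to Bernoulli factories [11] and to reductions through signed kernels [15]. Here the rare outliers in (5) make the simulation exact, so that no error accumulates over the entries.

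Decomposability into components of bounded size, known as hyperfiniteness, is sufficient for property testing [18]. Romero et al. [19] give a more general sufficient condition for approximating constraint satisfaction problems. Locally indistinguishable parity systems are a standard source of lower bounds on specially constructed graphs [3], whereas Section 4 must work inside every wide graph. Routing by random walks goes back to Broder et al. [4], and (9) follows the spectral profile method [6].

## 6 CONCLUSION

We have shown that the cost of certifying a joint action in a large team has only three possible rates. For bounded degree and at least 16 actions, the induced width, after discarding a vanishing fraction of the local rewards, decides between $1/\varepsilon$ and $1/\varepsilon^2$. On narrow graphs, any successful learner can be stopped cheaply with a PAC guarantee. On wide graphs, confirming a nearly optimal joint action can cost as much as learning from scratch.

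Three questions remain open. The trichotomy holds for fewer than 16 actions and for unbounded degrees, but we have no structural description of the boundary between cases (II) and (III) there. We have not determined the optimal dependence on the table size $K$. Finally, the exact rate for a given finite graph is unknown.
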